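# ON MINIMUM LOCKING AND WEIGHTED MULTIFLOW MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the locking theorem of Karzanov and Lomonosov, if $\mathcal L$ is a 3-cross-free family of terminal sets in an Eulerian graph, then a single system of edge-disjoint paths contains a maximum flow out of every member of $\mathcal L$. Ilani, Korach, and Lomonosov [*J. Combin. Theory Ser. B*, 79 (2000), pp. 183–210] asked how few paths suffice, and gave the answer for a special class of families. We answer the question for all 3-cross-free families by a min-max formula of Tutte–Berge type. We also reduce the version with nonnegative costs on the path ends to weighted matching, and obtain a strongly polynomial algorithm.

This solves a class of weighted integer multiflow maximization problems in Eulerian graphs which contains the unweighted problem for bistable demand graphs. The class is defined by an inequality between the weights, and relaxing it by any factor $1+\varepsilon$ leads to NP-hardness. Finally, we disprove a conjecture of Sadli and Sebő on node demand polytopes.

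**Key words.** multiflow, locking, matching, node demands, min-max theorem

**AMS subject classifications.** 05C38, 05C70, 90B10, 90C27

**1. Introduction.** Let $G=(V,E)$ be a loopless undirected multigraph and $T\subseteq V$ a set of at least two *terminals*. The remaining nodes are *inner nodes*. A *packing* is a family $\mathcal F$ of edge-disjoint paths, each joining two distinct terminals; the paths may pass through further terminals. For $A\subset T$ let $\mathcal F(A)$ be the number of paths with exactly one end in $A$. By Menger's theorem its largest possible value is the minimum size $\lambda(A)$ of a cut separating $A$ from $T-A$. We call $\mathcal F$ a *locking* of a family $\mathcal L$ of subsets of $T$ if $\mathcal F(A)=\lambda(A)$ for all $A\in\mathcal L$.

Sets $A,B\subset T$ *cross* if $A\cap B$, $A-B$, $B-A$, and $T-(A\cup B)$ are all nonempty. A family is *cross-free* if no two members cross, and *3-cross-free* if no three cross pairwise. Karzanov and Lomonosov [8] proved that every 3-cross-free family has a locking when the inner nodes have even degree. Karzanov and Pevzner showed that no other family has this property in all such graphs (see [3, section 2]).

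Frank, Karzanov, and Sebő [3] used lockings to find a maximum packing of *$H$-paths*, that is, of paths whose ends are adjacent in a demand graph $H$ on $T$. They assume that $H$ is *bistable*: there are two partitions of $T$ such that two terminals are adjacent exactly when both partitions separate them. Their method first decides, by polymatroid intersection, how many paths may end at each terminal, and then takes a locking within these bounds.

Ilani, Korach, and Lomonosov [6] isolated the underlying question: *how few paths can a locking have?* For a restricted class of families they gave a min-max formula and a strongly polynomial algorithm based on $b$-matchings. To our knowledge, that class consists of families covering each terminal at most twice, and the general question has remained open.

We settle it for every 3-cross-free family. The graph may be Eulerian, or it may have odd terminals provided $\mathcal L$ separates each of them from all other terminals. In this setting the results are as follows.

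- Finding a locking of minimum cost, where each path end at $t$ costs $y(t)\ge0$, is a weighted matching problem (Theorem 3.3). It can be solved in strongly polynomial time (Theorem 6.1). When $\mathcal L$ is the union of two cross-free families, network flows suffice (Theorem 3.5).
- The minimum number of paths in a locking is given by a formula in terms of cuts and odd components (Theorem 4.1).
- A packing of maximum reward can be found whenever the reward of a path is the weight of the members of $\mathcal L$ separating its ends minus the costs of these ends, and the costs are bounded by the weights as in (5.1) (Theorem 5.1).

For a simple example, let $G$ be a subgraph of the plane grid, with multiple edges allowed. Let $T=V$, and let $\mathcal L$ consist of the sets cut off by horizontal and vertical lines. The lockings are then the partitions of $E$ into paths that are monotone in both coordinates.

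As this example shows, a terminal may lie in many members of $\mathcal L$, so the number of path ends at it is subject to many polymatroid constraints at once. Two observations overcome this. Only the minimal members containing a terminal matter, and a path end is useful to at most two of them. We let the matching choose which two.

The last section shows that costs cannot be attached to $H$-paths in the same way. Sadli and Sebő [9] conjectured that, for Eulerian $G$ and bistable $H$, every vertex of the node demand polytope of [3] is realized by edge-disjoint $H$-paths. We give a counterexample and prove that the associated optimization problem is NP-hard.

Hirai [5] developed a general theory of the denominators of optimal weighted multiflows, including cases in which a fractional optimum is integral. In our problems the integer and fractional optima differ in general. Besides the ideas of [3] and [6], we use the description of flows by orientations with degree bounds [4]. The passage from flows to matchings is in the spirit of [11].

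We write $d(X)$ for the number of edges with exactly one end in $X$, and $d(X,Y)$ for the number of edges between $X-Y$ and $Y-X$. Then

$$d(X)+d(Y)=d(X\cap Y)+d(X\cup Y)+2d(X,Y).\tag{1.1}$$

Vectors on $T$ are extended by zero to $V$. We put $m(X):=\sum_{v\in X}m(v)$ and $ym:=\sum_t y(t)m(t)$. Let $\pi(v)\in\{0,1\}$ be the parity of $d(v)$, so that $d(X)\equiv\pi(X) \pmod 2$. The *degree vector* $m_{\mathcal F}$ of a packing counts the paths ending at each terminal.

**2. Node demands for locking.** In sections 2–6, $\mathcal L$ is a 3-cross-free family of nonempty proper subsets of $T$. Without loss of generality it is closed under complementation. Two terminals are *twins* if no member of $\mathcal L$ separates them. We assume throughout these sections that

$$\text{all inner nodes, and all terminals that have a twin, are of even degree.}\tag{2.1}$$

This holds whenever $G$ is Eulerian.

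Call a vector $m\in\mathbf Z_+^T$ *proper* if $m\equiv\pi\pmod 2$, and *sufficient* if some locking $\mathcal F$ has $m_{\mathcal F}\le m$. We use the locking theorem in the following form.

THEOREM 2.1 (see [8] and [3, Theorem 2.3]). *For every proper $m$ there is a packing $\mathcal F$ with $m_{\mathcal F}\le m$ such that, for every $A\in\mathcal L$, the number $\mathcal F(A)$ equals*

$$\lambda_m(A):=\min_{X\subseteq V}\bigl(d(X)+m(A-X)+m(X-A)\bigr).$$

A terminal $t$ is *wrong* for a packing $\mathcal F$ if $m_{\mathcal F}(t)+d(t)$ is odd. The wrong terminals are exactly the odd nodes of the graph of unused edges. So if there is one, some path of unused edges joins two of them.

LEMMA 2.2. *Let $y\ge0$, and let a path of unused edges join two wrong terminals $s,t$ that are twins. Then there is a packing $\mathcal F'$ with fewer wrong terminals such that $ym_{\mathcal F'}\le ym_{\mathcal F}$ and $\mathcal F'(A)=\mathcal F(A)$ for all $A\in\mathcal L$.*

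*Proof.* Assume $y(t)\le y(s)$. By (2.1), $m_{\mathcal F}(s)$ is odd, so some path $P\in\mathcal F$ joins $s$ to a terminal $r$. If $r=t$, delete $P$. Otherwise replace $P$ by an $(r,t)$-path contained in the union of $P$ and the unused path. □

If $\mathcal F$ is a locking, then any two terminals joined by a path of unused edges are twins. Hence, for $y\ge0$, *some locking of minimum cost has a proper degree vector*. If there are no twins, every locking does.

For each $A\in\mathcal L$ fix a set $X_A$ with $X_A\cap T=A$ and $d(X_A)=\lambda(A)$. Put

$$A^\circ:=A-\bigcup(B\in\mathcal L: B\subsetneq A).$$

Thus $t\in A^\circ$ means that $A$ is a minimal member containing $t$.

Given a packing $\mathcal F$ and $t\in A$, let $n_A(t)$ be the number of its paths joining $t$ to $T-A$. A path counted by $\mathcal F(A)$ either ends in $A-X$ or leaves $X$, whenever $X\cap T\subseteq A$. So for these $X$,

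$$\mathcal F(A)\le d(X)+n_A(A-X)\le d(X)+m_{\mathcal F}(A-X).\tag{2.2}$$

For proper $m$ the function $g_m(X):=d(X)-m(X)$ is submodular and takes even values. Define the *deficiency*

$$\operatorname{def}_m(A):=\max\bigl(g_m(X_A)-g_m(X): A-A^\circ\subseteq X\subseteq X_A\bigr)\ \ge 0 .$$

LEMMA 2.3. *For a proper vector $m$ the following are equivalent.*

(i) *$m$ is sufficient.*

(ii) *For all $A\in\mathcal L$ and all $X\subseteq V$ with $X\cap T\subseteq A$,*

$$d(X)+m(A-X)\ge\lambda(A).\tag{2.3}$$

(iii) *$\operatorname{def}_m(A)=0$ for all $A\in\mathcal L$.*

*Proof.* By (2.2), (i) implies (ii). Inequality (2.3) says that $g_m(X)\ge g_m(X_A)$, so (ii) implies (iii).

Assume (ii), and let $X\subseteq V$ be arbitrary. Apply (2.3) to $A$ and $X\cap X_A$, and to $T-A$ and $V-(X\cup X_A)$. This gives

$$d(X)+\lambda(A)\ge d(X\cap X_A)+d(X\cup X_A)\ge2\lambda(A)-m(A-X)-m(X-A).$$

Hence $\lambda_m(A)=\lambda(A)$, and (i) follows from Theorem 2.1.

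Finally, assume (iii). We prove (2.3) by induction on $|A|$. If it holds for a member $B$, then for every $X\subseteq V$,

$$g_m(X\cup X_B)\le g_m(X)+g_m(X_B)-g_m(X\cap X_B)\le g_m(X).\tag{2.4}$$

Let $X\cap T\subseteq A$. Add to $X$, one at a time, the sets $X_B$ for all members $B\subsetneq A$. The resulting set $X'$ satisfies $A-A^\circ\subseteq X'\cap T\subseteq A$ and $g_m(X')\le g_m(X)$. Since $d(X'\cup X_A)\ge d(X_A)$, we have $d(X'\cap X_A)\le d(X')$. The sets $X'\cap X_A$ and $X'$ contain the same terminals. Therefore $g_m(X)\ge g_m(X'\cap X_A)\ge g_m(X_A)$, where the last step uses (iii). □

LEMMA 2.4. *For every proper $m$ there are nonnegative even vectors $r_A$ $(A\in\mathcal L)$ such that $r_A$ vanishes outside $A^\circ$, $r_A(T)=\operatorname{def}_m(A)$, and $m+\sum_A r_A$ is sufficient.*

*Proof.* Suppose that $\operatorname{def}_m(A)>0$. By submodularity, the union $X^*$ of all sets attaining the deficiency also attains it. Some $t\in A^\circ$ lies outside $X^*$, for otherwise $X^*\cap T=A$ and $g_m(X^*)\ge g_m(X_A)$.

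Increase $m(t)$ by 2. Then $g_m(X_A)-g_m(X)$ drops by 2 when $t\notin X$ and is unchanged otherwise. All these differences are even, so the deficiency drops by 2. Repeating this step defines $r_A$. Increasing $m$ never increases a deficiency, so $m+\sum_A r_A$ satisfies (iii). □

**3. Locking and matchings.** Let $\mathcal L_t:=\{A\in\mathcal L:t\in A^\circ\}$. This family may be large, but each path end serves only two of its members.

LEMMA 3.1. *Let $\mathcal F$ be a packing, and let $m\ge m_{\mathcal F}$ and $0\le\ell\le m$. Put $z:=(m-\ell)/2$ and $b_A(t):=\max\bigl(0,(n_A(t)-\ell(t))/2\bigr)$ for $A\in\mathcal L_t$. Then*

$$b_A(t)\le z(t)\quad\text{and}\quad\sum_{A\in\mathcal L_t}b_A(t)\le2z(t).\tag{3.1}$$

*If the sum is restricted to a cross-free subfamily, it is at most $z(t)$.*

*Proof.* The first inequality is clear. Consider a path with ends $t$ and $s$. Two members of $\mathcal L_t$ that avoid $s$ both contain $t$, and neither includes the other. So they cross. Hence the path is counted in $n_A(t)$ for at most two $A\in\mathcal L_t$, and $\sum_{A\in\mathcal L_t} n_A(t)\le2m(t)$.

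If at least two of the numbers $b_A(t)$ are positive, their sum is therefore at most $(2m(t)-2\ell(t))/2=2z(t)$. Otherwise the first inequality suffices. In a cross-free subfamily each path is counted at most once, and the last assertion follows in the same way. □

Let $R_A:=X_A-(A-A^\circ)$. This set consists of $A^\circ$ and the inner nodes of $X_A$. For $W\subseteq R_A$ let $E_A(W)$ be the set of edges that have an end in $W$ and no end in $X_A-W$, and put $E_A:=E_A(R_A)$. Thus $E_A(W)$ consists of the edges of $E_A$ whose ends in $R_A$ all lie in $W$. Counting the contribution of each edge gives

$$2|E_A(W)|=\sum_{v\in W}d(v)+d(X_A)-d(X_A-W).\tag{3.2}$$

Fix a proper vector $\ell$; the main case is $\ell=\pi$. Introduce a variable $x_A(e,v)$ for each $A\in\mathcal L$, each $e\in E_A$, and each end $v\in R_A$ of $e$. Introduce also a variable $u(t,J)$ for each terminal $t$ and each $J\subseteq\mathcal L_t$ with $|J|\le2$. Consider the system

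$$
\begin{aligned}
\sum_v x_A(e,v)&=1 &&(A\in\mathcal L,\ e\in E_A),\\
\sum_e x_A(e,v)-\sum_{J\ni A}u(v,J)&\le \tfrac12\bigl(d(v)+\ell(v)\bigr) &&(A\in\mathcal L,\ v\in R_A),\\
x,u&\ge0 .
\end{aligned}\tag{3.3}
$$

For inner nodes the sum over $J$ is empty. In words, for each $A$ the edges of $E_A$ are assigned to their ends, and one unit of $u(t,J)$ makes room at $t$ for one more edge in each of the assignments named by $J$.

LEMMA 3.2. *A proper vector $m\ge\ell$ is sufficient if and only if (3.3) has an integer solution with $m(t)=\ell(t)+2\sum_Ju(t,J)$ for all $t\in T$.*

*Proof.* Such a solution satisfies $\sum_e x_A(e,v)\le(d(v)+m(v))/2$. Hence $2|E_A(W)|\le\sum_{v\in W}d(v)+m(W)$ for all $W\subseteq R_A$. By (3.2) this means that $g_m(X_A)\le g_m(X_A-W)$. So all deficiencies vanish, and $m$ is sufficient.

Conversely, let $\mathcal F$ be a locking with $m_{\mathcal F}\le m$, and define $z$ and $b_A$ as in Lemma 3.1. For a given $A$, orient the $\lambda(A)$ paths between $T-A$ and $A$ towards $A$. They use every edge of the cut defined by $X_A$, in the direction entering $X_A$. Assign each oriented edge of $E_A$ to its head. Every other edge of $E_A$ has both ends in $R_A$; assign one half of it to each end. Then $v\in R_A$ receives at most

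$$\tfrac12\bigl(d(v)+n_A(v)\bigr)\le\tfrac12\bigl(d(v)+\ell(v)\bigr)+b_A(v),\tag{3.4}$$

where $n_A(v)=b_A(v)=0$ for inner nodes.

Now form a network with a sink, the terminals, and nodes $(A,e)$ for $e\in E_A$ and $(A,v)$ for $v\in R_A$. Each $(A,e)$ has supply 1. The arcs are:

- from $(A,e)$ to $(A,v)$, with capacity 1, if $v$ is an end of $e$;
- from $(A,v)$ to the sink, with capacity $(d(v)+\ell(v))/2$;
- from $(A,t)$ to $t$, with capacity $z(t)$, if $t\in A^\circ$;
- from $t$ to the sink, with capacity $2z(t)$.

By (3.1) and (3.4), the whole supply can be sent to the sink. The capacities are integers, so there is an integer flow that does this. Let its values on the arcs of the first kind define $x$.

For each $t$, list the members $A\in\mathcal L_t$, repeating each one consecutively as often as the flow from $(A,t)$ to $t$ prescribes. Deal the entries of this list cyclically into $z(t)$ sets. Each set receives at most two entries, and no member twice. Let $u(t,J)$ be the number of these sets equal to $J$. This is the required solution. □

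Lemmata 2.2 and 3.2 give the main reduction.

THEOREM 3.3. *Let $\mathcal L$ be 3-cross-free, assume (2.1), and let $y\ge0$. The minimum of $ym_{\mathcal F}$ over all lockings equals the minimum of*

$$y\pi+2\sum_{t,J}y(t)u(t,J)$$

*over the integer solutions of (3.3) with $\ell=\pi$.*

Each column of the matrix of (3.3) has at most two nonzero entries, and these are $\pm1$. So this integer program is a general matching problem in the sense of Edmonds and Johnson [1].

In the absence of twins we can describe the degree vectors exactly.

THEOREM 3.4. *Suppose in addition that there are no twins. A vector $m$ is the degree vector of a locking if and only if it is proper, satisfies all inequalities (2.3), and has $m(t)\le\lambda(\{t\})$ for all $t\in T$.*

*Proof.* Necessity is clear. For the converse, fix $t\in T$. The members of $\mathcal L$ avoiding $t$ have union $T-\{t\}$. Given $X\subseteq V-\{t\}$, add to it the sets $X_B$ of all these members. By (2.4) we get $g_m(X)\ge\lambda(\{t\})-m(T-\{t\})$, that is,

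$$d(X)+m(T-\{t\}-X)\ge\lambda(\{t\})\ge m(t).$$

Hence $\lambda_m(T-\{t\})\ge m(t)$. Adding all singletons and their complements to $\mathcal L$ keeps it 3-cross-free. Theorem 2.1, applied to the enlarged family, gives a locking of $\mathcal L$ with degree vector $m$. □

In this case the costs may have arbitrary signs. Put $\ell(t):=\lambda(\{t\})$ where $y(t)<0$ and $\ell(t):=\pi(t)$ elsewhere. Use Lemma 3.2 to minimize $\max(y,0)\,m$ over the proper sufficient vectors $m\ge\ell$. If $\mathcal F$ is a locking with $m_{\mathcal F}$ at most an optimal $m$, then $\max(\ell,m_{\mathcal F})$ is also optimal, and it is the degree vector of a locking by Theorem 3.4. It minimizes $y$ among all such vectors, because replacing a degree vector $m'$ by $\max(\ell,m')$ does not increase its cost.

THEOREM 3.5. *Assume (2.1), and let $\mathcal L$ be the union of two cross-free families. Then the inequalities (2.3) and $m\ge\pi$ describe the convex hull of the proper sufficient vectors. In particular, if $G$ is Eulerian and $y\ge0$, no fractional locking is cheaper than the best integer one.*

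*Proof.* Write $\mathcal L$ as a disjoint union of cross-free families $\mathcal L^1$ and $\mathcal L^2$. Let $m$ be a rational solution of the inequalities, and choose an even integer $k>0$ such that $km$ is even. By Lemma 2.3, $km$ is sufficient in the graph obtained by repeating each edge $k$ times. Apply Lemma 3.1 and (3.4) there, with $\ell=k\pi$, and divide by $k$. We obtain a nonnegative solution, with $z=(m-\pi)/2$, of

$$\sum_vx_A(e,v)=1,\qquad b_A(v)-\sum_ex_A(e,v)\ge-\tfrac12\bigl(d(v)+\pi(v)\bigr),\qquad z(t)-\sum_{A\in\mathcal L_t\cap\mathcal L^i}b_A(t)\ge0\quad(i=1,2).$$

After the rows belonging to $\mathcal L^2$ are multiplied by $-1$, the matrix is the incidence matrix of a digraph. So $(x,b,z)$ is a convex combination of integer solutions. For each of them $\pi+2z$ is sufficient, by the first paragraph of the proof of Lemma 3.2. The opposite inclusion follows from Lemma 2.3. □

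*Remark.* In general, nonbipartite matching cannot be avoided. Take a simple triangle-free graph $\Gamma$ of minimum degree at least 2. Subdivide each edge by a terminal, and join each original node of degree $k$ to one further terminal $r$ by $k-2$ edges. Let $\mathcal L$ consist of the stars of $\Gamma$, viewed as sets of terminals, and their complements. A star $A$ has $\lambda(A)=2|A|-2$ and $(T-A)^\circ\subseteq\{r\}$. By Lemma 2.3, a vector with $m(r)=d(r)$ and all other entries in $\{0,2\}$ is sufficient exactly when the edges of $\Gamma$ with entry 0 form a matching.

**4. The minimum number of paths.** Put

$$\rho(X):=\tfrac12\bigl(d(X)-\pi(X)\bigr).$$

This is an integer, and it is half the size of the cut when $G$ is Eulerian. A *barrier* consists of sets $W_A\subseteq U_A\subseteq V$ $(A\in\mathcal L)$ with the following properties.

(B1) $U_A\cap T\subseteq A$ and $A-A^\circ\subseteq U_A-W_A$.

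(B2) The sets $Z_A:=A-U_A$ satisfy $Z_A\cap(Z_B\cup W_B)=\emptyset$ for $B\neq A$.

The *graph of the barrier* arises from disjoint copies of the induced subgraphs $G[W_A]$ by identifying all copies of each terminal. For a component $K$ of this graph let $K_A$ be the set of nodes of $W_A$ whose copy for $A$ lies in $K$. Put

$$\alpha(K):=\sum_{A\in\mathcal L}\bigl(\rho(U_A)-\rho(U_A-K_A)\bigr).$$

The *value* of the barrier is

$$\frac{\pi(T)}2+\sum_{A\in\mathcal L}\bigl(\rho(X_A)-\rho(U_A)\bigr)+\sum_K\left\lceil\frac{\alpha(K)}2\right\rceil .$$

Note that $\rho(X_A)=(\lambda(A)-\pi(A))/2$ does not depend on the choice of $X_A$.

THEOREM 4.1. *Let $\mathcal L$ be 3-cross-free and assume (2.1). The minimum number of paths in a locking of $\mathcal L$ equals the maximum value of a barrier.*

For example, let $G$ be a circuit of length five with $T=V$, and let $\mathcal L$ consist of the pairs of adjacent nodes and their complements. The five paths of length two, each with coefficient $1/2$, form a fractional locking of size $5/2$. The barrier $U_A=A$, $W_A=A^\circ$ has one component, with $\alpha=5$. It shows that three paths are needed.

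*Proof.* We first show that the minimum is at least the maximum. Take a smallest locking $\mathcal F$ whose degree vector is proper, say $m_{\mathcal F}=\pi+2z$. Then $|\mathcal F|=\pi(T)/2+z(T)$. Define $b_A$ by Lemma 3.1 with $\ell=\pi$. By (2.2),

$$b_A(A-X)\ge\rho(X_A)-\rho(X)\quad\text{whenever }A-A^\circ\subseteq X\cap T\subseteq A.\tag{4.1}$$

Given a barrier, write $z(K)$ for the sum of $z$ over the terminals of a component $K$. Let $\mathcal K$ be the set of components with $2z(K)<\alpha(K)$. Apply (4.1) to $X:=U_A-\bigcup_{K\in\mathcal K}K_A$. No edge joins two of these sets $K_A$, so (1.1) gives

$$\rho(U_A)-\rho(X)=\sum_{K\in\mathcal K}\bigl(\rho(U_A)-\rho(U_A-K_A)\bigr).$$

Summing over $A$ and using (3.1), we obtain

$$\sum_Az(Z_A)+2\sum_{K\in\mathcal K}z(K)\ge\sum_A\bigl(\rho(X_A)-\rho(U_A)\bigr)+\sum_{K\in\mathcal K}\alpha(K).$$

By (B2), the sets $Z_A$ and the terminal sets of the components are pairwise disjoint. Hence

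$$z(T)\ge\sum_A\bigl(\rho(X_A)-\rho(U_A)\bigr)+\sum_{K\in\mathcal K}\bigl(\alpha(K)-z(K)\bigr)+\sum_{K\notin\mathcal K}z(K).$$

Each term of the last two sums is an integer not smaller than $\alpha(K)/2$. So $|\mathcal F|$ is at least the value of the barrier.

For the other direction put $\sigma(v):=\lceil d(v)/2\rceil$. Identity (3.2) becomes

$$|E_A(W)|-\sigma(W)=\rho(X_A)-\rho(X_A-W).\tag{4.2}$$

Define a graph $M$ as follows. For each $A\in\mathcal L$ it has an *edge node* $(A,e)$ for each $e\in E_A$, and $\sigma(v)$ *slots of $(A,v)$* for each $v\in R_A$. Join $(A,e)$ to all slots of $(A,v)$ if $v$ is an end of $e$. For $A\ne B$, join $(A,e)$ to $(B,f)$ if $e$ and $f$ have a common end $v\in A^\circ\cap B^\circ$; here $e=f$ is allowed. In both cases we say that the two nodes are adjacent *through $v$*. Let $N$ be the number of edge nodes and $\nu$ the matching number of $M$.

CLAIM 1. *Some locking has at most $\pi(T)/2+N-\nu$ paths.*

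*Proof.* Take a maximum matching, and suppose that $\beta$ of its edges join two edge nodes. Charge each of these to one terminal through which its ends are adjacent, and let $z(t)$ be the number charged to $t$. Let $k_A$ be the number of uncovered nodes of the form $(A,e)$. Then $\sum_Ak_A=N-\nu-\beta$.

For $W\subseteq R_A$ we have $|E_A(W)|\le\sigma(W)+z(W)+k_A$. By (4.2), the vector $m:=\pi+2z$ therefore has $\operatorname{def}_m(A)\le2k_A$. Lemma 2.4 gives a sufficient vector whose entries sum to at most $\pi(T)+2\beta+2\sum_Ak_A=\pi(T)+2(N-\nu)$. □

It remains to find a barrier of value $\pi(T)/2+N-\nu$. Let $S$ be an inclusionwise minimal set maximizing the number of odd components of $M-S$ minus $|S|$. By the Tutte–Berge formula,

$$\nu=|S|+\sum_C\lfloor|C|/2\rfloor,\tag{4.3}$$

where $C$ ranges over the components of $M-S$. Every node of $S$ has neighbors in at least three components, since otherwise removing it from $S$ would give another maximizer. The slots of $(A,v)$ have the same neighbors, so either all or none of them lie in $S$.

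Let $Y_A$ be the set of nodes $v\in R_A$ for which a slot of $(A,v)$ lies in $S$. Let $W_A$ be the set of nodes of $R_A-Y_A$ incident to an edge $e\in E_A$ with $(A,e)\notin S$. Put $U_A:=X_A-Y_A$. Then (B1) holds, and $Z_A=Y_A\cap T$.

For $v\in W_A$, the slots of $(A,v)$ and all nodes $(A,e)\notin S$ with $e$ incident to $v$ lie in one component $C(A,v)$ of $M-S$. If $v\in B^\circ$, this component also contains every node $(B,f)\notin S$ with $f$ incident to $v$.

CLAIM 2. *If $t\in Z_A\cap B^\circ$ and $B\ne A$, then every node $(B,f)$ with $f$ incident to $t$ lies in $S$. Consequently* (B2) *holds.*

*Proof.* The node $(B,f)$ is adjacent to all neighbors of a slot of $(A,t)$. If it were outside $S$, this slot would have neighbors in at most one component. On the other hand, every node of $Y_B\cup W_B$ is incident to an edge $f$ with $(B,f)\notin S$. So $t\notin Y_B\cup W_B$. □

CLAIM 3. *An edge node $(A,e)$ lies outside $S$ if and only if $e\in E_A(Y_A\cup W_A)$. If $e\in E_A(Y_A)$, it is isolated in $M-S$.*

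*Proof.* The "only if" part follows from the definition of $W_A$. By Claim 2, $(A,e)$ has no neighbor outside $S$ through an end in $Y_A$. Its neighbors outside $S$ through an end $v\in W_A$ lie in $C(A,v)$. So if $e\in E_A(Y_A\cup W_A)$, then $(A,e)$ has neighbors in at most two components and is not in $S$. The last assertion follows as well. □

The slots of $(A,v)$ with $v\notin Y_A\cup W_A$ are also isolated in $M-S$. Every remaining node of $M-S$ lies in some $C(A,v)$.

The components $C(A,v)$ correspond bijectively to the components $K$ of the graph of the barrier. Indeed, an edge $vv'$ of $G[W_A]$ gives $C(A,v)=C(A,v')$ by Claim 3, and a terminal $t\in W_A\cap W_B$ gives $C(A,t)=C(B,t)$. There are no other connections: if $(A,e)$ and $(B,f)$ are adjacent through $t$ in $M-S$, then $t\in W_A\cap W_B$ by Claims 2 and 3.

Let $\eta(C)$ be the number of edge nodes of a component $C$ minus its number of slots. If $C$ corresponds to $K$, then (4.2) gives

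$$\eta(C)=\sum_A\bigl(|E_A(Y_A\cup K_A)|-|E_A(Y_A)|-\sigma(K_A)\bigr)=\alpha(K).$$

The set $S$ contains $\sum_A\sigma(Y_A)$ slots. So (4.3) yields

$$N-\nu=\sum_C\left\lceil\frac{\eta(C)}2\right\rceil-\sum_A\sigma(Y_A)=\sum_A\bigl(|E_A(Y_A)|-\sigma(Y_A)\bigr)+\sum_K\left\lceil\frac{\alpha(K)}2\right\rceil .$$

Here an isolated edge node contributes 1 and an isolated slot contributes 0. By (4.2), $|E_A(Y_A)|-\sigma(Y_A)=\rho(X_A)-\rho(U_A)$. Thus the barrier has value $\pi(T)/2+N-\nu$, and Claim 1 completes the proof of Theorem 4.1. □

**5. Maximization.** Let $w:\mathcal L\to\mathbf Q_+$ and $y:T\to\mathbf Q_+$ satisfy

$$y(t)\le w(A)\quad\text{whenever }t\in A^\circ.\tag{5.1}$$

The numbers $w(A)$ and $w(T-A)$ may differ. Give a path with ends $s,t$ the *reward*

$$\mu(s,t):=\sum\bigl(w(A):A\in\mathcal L,\ |A\cap\{s,t\}|=1\bigr)-y(s)-y(t).$$

The total reward of a packing is then $\mu(\mathcal F)=\sum_Aw(A)\mathcal F(A)-ym_{\mathcal F}$.

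THEOREM 5.1. *Let $\mathcal L$ be 3-cross-free, and assume (2.1) and (5.1). Every locking of minimum cost with respect to $y$ has maximum reward among all packings.*

*Proof.* Suppose that $s$ and $t$ are not twins. A minimal member $A$ containing $s$ and avoiding $t$ has $s\in A^\circ$, and the same holds with $s$ and $t$ exchanged. Hence $\mu(s,t)\ge0$ by (5.1).

Choose a packing $\mathcal F$ of maximum reward with as few wrong terminals as possible. If a path of unused edges joined two wrong terminals, we could reduce their number without loss, by Lemma 2.2 if they are twins and by adding the path otherwise. So $m:=m_{\mathcal F}$ is proper.

By (2.2), $\operatorname{def}_m(A)\le\lambda(A)-\mathcal F(A)$. Lemma 2.4 and (5.1) give a locking $\mathcal F'$ with

$$ym_{\mathcal F'}\le ym+\sum_Aw(A)\bigl(\lambda(A)-\mathcal F(A)\bigr).$$

This says that $\mu(\mathcal F')\ge\mu(\mathcal F)$. Among lockings, maximizing the reward is the same as minimizing the cost. □

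*Remark.* The known unweighted problems arise as follows. Let $G$ be Eulerian. Let $H$ have no isolated nodes, and suppose that each terminal lies in at most two maximal stable sets of $H$. These sets form a 3-cross-free family [3, section 6]. Add singletons to obtain a multiset $\mathcal S$ that covers every terminal exactly twice. Let $\mathcal L$ consist of its members and their complements, let $w(A)$ be the multiplicity of $A$ in $\mathcal S$, and put $y\equiv1$. Then $\mu(s,t)=2$ on the edges of $H$, and $\mu(s,t)\le0$ elsewhere.

To check (5.1), it suffices to show that a terminal $t$ outside $A\in\mathcal S$ lies in a member of $\mathcal S$ disjoint from $A$. Otherwise the two members containing $t$ meet $A$, in $s$ and $s'$ say. Then $\{s,s',t\}$ is stable, so it lies in one of these two members, and $s$ or $s'$ is covered three times.

Thus Theorem 5.1 includes the maximum packing of $H$-paths for these demand graphs (cf. [3, 6]). For bistable $H$ the family $\mathcal L$ is the union of two cross-free families. Theorem 3.5 then explains why the formula of Karzanov and Lomonosov has no parity term.

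**6. Algorithmic aspects.** Now let each edge $e$ have an integer capacity $c(e)$, standing for $c(e)$ parallel edges. Packings become integer multiflows. The family $\mathcal L$ is given as a list.

THEOREM 6.1. *Let $\mathcal L$ be 3-cross-free and assume (2.1). An integer locking of minimum cost can be found in strongly polynomial time if $y\ge0$, and for arbitrary rational $y$ if there are no twins. Under (5.1), the same holds for an integer multiflow of maximum reward.*

*Proof.* The sets $X_A$ are found by $|\mathcal L|$ minimum cut computations. Replace the right-hand side 1 in (3.3) by $c(e)$. The program has $O(|\mathcal L||E|+|T||\mathcal L|^2)$ variables, and each may be bounded by $c(E)$. An integer program with bounded variables, whose matrix is integral and has absolute column sums at most 2, is solvable in strongly polynomial time [1], [10, Chapter 36]. So we obtain an optimal proper sufficient vector $m$.

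It remains to construct the packing of Theorem 2.1. This is done by splitting off, as in [7] and [3, section 5]. Make each terminal $t$ an inner node, and attach to it a new copy of the terminal by an edge of capacity $m(t)$. Treat the inner nodes $v$ in turn. For each pair of edges at $v$, possibly equal, split off the largest integer amount that preserves $\lambda(A)$ in the new graph for all $A\in\mathcal L$. This amount is determined by one minimum cut computation for each $A$. Splitting never increases a cut, so no pair has to be treated twice.

As long as $v$ has positive degree, some pair can be split off: take two consecutive edges at $v$ of a path in a locking, or else two unused edges. Hence $v$ is isolated once all pairs have been treated. When no inner node is left, the edges themselves form a locking. Undo the splittings while keeping one integer flow for each pair of terminals, and decompose these flows into paths.

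The other two assertions follow from the paragraph after Theorem 3.4 and from Theorem 5.1. □

**7. Weighted node demand problems.** Let $H$ be the bistable graph defined by partitions $\mathcal A$ and $\mathcal B$ of $T$. Its *node demand polytope* is

$$Q:=\{m\in\mathbf R_+^T: m(X\cap A)-m(X-A)\le d(X)\ \text{ for all }X\subseteq V,\ A\in\mathcal A\cup\mathcal B\}.$$

By [3, Theorem 6.1] and scaling, $Q$ is the set of degree vectors of fractional packings of $H$-paths. Sadli and Sebő [9, Conjecture 5] conjectured that, if $G$ is Eulerian, every vertex of $Q$ is the degree vector of a packing of $H$-paths. This would allow arbitrary weights on the ends of $H$-paths.

In both constructions below, $T$ is partitioned into sets $S_1,T_1,S_2,T_2$, and

$$\mathcal A=\{S_1\cup S_2,\ T_1\cup T_2\},\qquad\mathcal B=\{S_1\cup T_2,\ T_1\cup S_2\}.\tag{7.1}$$

So an $H$-path joins $S_1$ to $T_1$ or $S_2$ to $T_2$.

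THEOREM 7.1. *There is an Eulerian graph with ten nodes, and a bistable $H$, such that some vertex of $Q$ is not the degree vector of a packing of $H$-paths.*

*Proof.* Take two circuits $pqrs$ and $p'q'r's'$ of length four. Add two nodes $z_1,z_2$, each adjacent to $q$ and $q'$. Put

$$S_1=\{p,p',z_1\},\quad T_1=\{q,q',r,r'\},\quad S_2=\{z_2\},\quad T_2=\{s,s'\}.$$

Let $m^*$ be 2 on $z_1,z_2$ and 1 elsewhere. Then $m^*\in Q$. Indeed, use the path $z_1q$ with coefficient 1 and the paths $pqr$, $psr$, $z_2qps$, $z_2qrs$ with coefficient $1/2$, and do the same in the other circuit.

Consider a fractional packing whose degree vector $m$ lies on the face $m(z_1)=m(z_2)=2$ of $Q$. The edges at $z_i$ are filled by paths ending at $z_i$, so no path visits both circuits. One unit goes from $z_2$ through $q$ to $s$, and it crosses both cuts $\{pq,rs\}$ and $\{qr,sp\}$ of the circuit. The paths ending at $p$ cross the first of these cuts, and those ending at $r$ cross the second. Thus

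$$m(s)=1,\quad m(p)\le1,\quad m(r)\le1,\quad m(q)=1+m(p)-m(r),$$

and similarly in the other circuit. So $m^*$ is the only point of the face that maximizes $m(\{p,r,p',r'\})$, and it is a vertex.

In an integer packing with degree vector $m^*$, the path from $z_2$ to $s$ would use both edges at $p$ or both edges at $r$. This contradicts $m^*(p)=m^*(r)=1$. □

The same construction leads to NP-hardness. We need the following lemma, which combines arguments of Even, Itai, and Shamir [2] and Vygen [12].

LEMMA 7.2. *Let $G_0$ have distinct nodes $s_1,t_1,s_2,t_2,a,b$ such that $d(s_i)=d(t_i)=r_i$ and only $a$ and $b$ have odd degree. It is NP-complete to decide whether $G_0$ has $r_1+r_2$ edge-disjoint paths of which $r_i$ join $s_i$ and $t_i$ $(i=1,2)$.*

*Proof.* Take a formula in conjunctive normal form with $n$ variables and $k$ clauses. Start with nodes $a=v_0,v_1,\dots,v_n=b$. For each literal of the $j$th variable add a directed path from $v_{j-1}$ to $v_j$, with one *special arc* for each clause containing the literal. The special arcs are pairwise node-disjoint and avoid the nodes $v_j$.

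Add $k$ parallel arcs from $s_1$ to a new node, and an arc from this node to the tail of each special arc. Add a node for each clause, with arcs entering it from the heads of its special arcs and one arc from it to $t_1$.

Next add arcs leaving $s_2$ and arcs entering $t_2$ so that out-degree minus in-degree becomes $1$ at $a$, $-1$ at $b$, and $0$ at all other nodes apart from the $s_i$ and $t_i$. Then $d(s_i)=d(t_i)$ for both $i$. If this number is odd, add an arc from $s_i$ to $t_i$. The digraph is acyclic. Let $G_0$ be its underlying graph.

Given a satisfying assignment, take the directed $(a,b)$-path along the false literals. Take one $(s_1,t_1)$-path through a true literal of each clause, and the arc $s_1t_1$ if it is present. The remaining arcs decompose into $r_2$ paths from $s_2$ to $t_2$.

Conversely, suppose that the paths exist in $G_0$. The unused edges contain an $(a,b)$-path $P$. Traverse $P$ from $a$ and the other paths from $s_i$. For an initial segment $X$ of a topological order, $d(X)$ equals the number of paths starting in $X$ minus the number ending in $X$. So no path enters $X$, and therefore all paths are directed.

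Now $P$ follows one literal of each variable; declare these literals false. Every clause node lies on an $(s_1,t_1)$-path. This path uses a special arc of the clause which is not on $P$, so the clause is satisfied. □

THEOREM 7.3. *Fix a rational $\varepsilon$ with $0<\varepsilon\le1$. There is a bistable graph $H$ on fourteen terminals, each of weight $1$ or $1-\varepsilon$, for which it is NP-hard to maximize the total weight of the ends of edge-disjoint $H$-paths in an Eulerian graph. Consequently, the problem of section 5 becomes NP-hard if (5.1) is weakened to $y(t)\le(1+\varepsilon)w(A)$.*

*Proof.* Take two copies $G_0,G_0'$ of a graph as in Lemma 7.2. Join a new node $z_1$ to $a$ and $a'$, and a new node $z_2$ to $b$ and $b'$. All degrees are now even. Put

$$S_i=\{s_i,s_i',z_i\},\qquad T_1=\{t_1,t_1',a,a'\},\qquad T_2=\{t_2,t_2',b,b'\}.$$

Give $a,a',b,b'$ weight $1-\varepsilon$ and the other ten terminals weight 1. A packing of $H$-paths with degree vector $m$ has total weight

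$$(2-\varepsilon)\,m(S_1\cup S_2)+\varepsilon\, m(\{t_1,t_1',t_2,t_2'\}).$$

So the optimum tells us whether some such packing has $m(t)=d(t)$ at all ten terminals of weight 1.

If $G_0$ has the paths of Lemma 7.2, such a packing is obtained by taking them in both copies and adding the four edges at $z_1$ and $z_2$. Conversely, in such a packing no path passes through $z_1$ or $z_2$. Hence the $r_1$ paths ending at $t_1$ start at $s_1$, except that one may start with the edge $z_1a$. In the exceptional case one path from $s_1$ ends at $a$, and these two paths together contain an $(s_1,t_1)$-path of $G_0$. The same argument applies to $t_2$, $z_2$, and $b$. So $G_0$ has the required paths.

For the last assertion take $\mathcal L=\mathcal A\cup\mathcal B$ from (7.1) and $w\equiv1$. Let $y(t)$ be 2 minus the weight of $t$. The reward of an $H$-path is then the total weight of its ends, and no other path has positive reward. □

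*Remark.* In this reduction some pairs of terminals separated by $\mathcal L$ have negative reward. We have not settled whether the problem of section 5 remains polynomial when (5.1) is replaced by the weaker assumption that all separated pairs have nonnegative reward.
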